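# Tight Partition Bounds for Belief-State Query Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-state query (BSQ) policies let a user prescribe the rules that an agent follows under partial observability, leaving the thresholds in those rules to a planner. Bramblett and Srivastava (2024) proved that, for a finite horizon, the expected cost is constant on each of finitely many parameter regions, and that their algorithm finds the best region in the limit. We determine how many regions are needed. Our upper and lower bounds match up to a factor subexponential in the effective horizon. They cover exact and approximate partitions, finite and discounted infinite horizons, and queries that combine several parameters linearly. The analysis yields an algorithm with a finite-time guarantee whose exponential rate in the horizon does not depend on the number of observations. For threshold policies with sufficiently many actions, this rate is optimal under the randomized Strong Exponential Time Hypothesis.

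## 1 Introduction

A person who deploys an agent with unreliable sensors can often say what it should do once it is confident of some fact, but not how confident it should be. The BSQ policies of Bramblett and Srivastava (2024) divide the work accordingly: the user writes the rules, and the planner chooses the thresholds.

Consider their Spaceship Repair example. A robot attempts to repair itself if it is sufficiently likely to be broken. Failing that, it attempts to repair the ship if the ship is sufficiently likely to be broken. There are two thresholds, three actions and four observations. Their main theorem says that for each finite horizon $H$, the plane of thresholds splits into finitely many regions of constant expected cost. It gives no growth rate, and it does not address approximate solutions or infinite horizons.

Cutting the plane at every probability that the robot could compute gives $O(144^H)$ regions. We show that the true worst case among problems of this shape is $64^{H+o(H)}$. If the cost may vary by a fixed tolerance within a region, the worst case is $4^{H+o(H)}$, and a near-optimal policy can be found in that many operations. Our contributions are:

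1. An extension of the framework to linear queries and discounted infinite horizons (Sec. 3).
2. Bounds with matching exponents on the number of convex regions of constant, or nearly constant, expected cost (Sec. 4).
3. An algorithm with a finite-time guarantee, and a conditional lower bound on running time (Sec. 5).

## 2 Related Work

Srivastava et al. (2014) used belief-state queries to solve POMDPs. The closest work to ours is that of Bramblett and Srivastava (2024). They group parameter values by their *braid*, the set of executions that can occur. They prove that there are finitely many groups, each of constant cost, and that their Partition Refinement Search (PRS) is probabilistically complete. They remark on exponential growth without determining its rate. We know of no later published bound for these policies.

Evaluating many policies on shared random scenarios is due to Kearns et al. (1999) and Ng and Jordan (2000), who bound the number of scenarios needed for uniform convergence. Balcan et al. (2021) derive sample bounds for general parameter tuning from a given bound on the number of boundaries in a piecewise structure. We use scenarios in the same way, but study the size of the partition that they jointly induce.

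Several of our tools are standard. We charge cells to vertices, as in the theory of arrangements, and use the Sauer–Shelah lemma (Sauer, 1972) and the sampling argument behind $\varepsilon$-nets (Haussler and Welzl, 1987). Spreading a small loss over a long block of scales is familiar from induction on scales (e.g., Guth, 2015). Our lower bound combines bisection with Rabin's (1963) device of storing a string in the digits of a probability.

## 3 Formal Framework

### 3.1 Goal-Oriented POMDPs

**Definition 1.** A *goal-oriented POMDP* (gPOMDP) consists of finite sets of states, actions and observations, transition and observation probabilities, an absorbing set $\mathcal G$ of goal states, an initial belief, and a horizon $H\in\{1,2,\dots,\infty\}$. For a discount $\gamma\in(0,1]$, the expected cost of a policy with parameters $\theta$ is
$$E(\theta)=\sum_{0\le t<H}\gamma^t\Pr\nolimits_\theta(s_t\notin\mathcal G).$$

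The original setting has $\gamma=1$ and $H<\infty$, with unit cost for each timestep outside the goal. A *history* is a sequence of actions and observations in which each observation has positive probability given what precedes it. It determines a belief $b$, the posterior distribution of the state.

### 3.2 Belief-State Queries and Policies

**Definition 2.** Split $\theta\in\mathbb R^n$ into blocks $\theta^{(i)}\in\mathbb R^{d_i}$ for $i=1,\dots,p$. A *test* on block $i$ is a condition $f_b(\theta^{(i)})\ge0$, where $f_b$ is an affine function that may depend arbitrarily on the belief $b$. A *linear BSQ policy* has at most $q_i\ge1$ tests on block $i$ and finitely many rules, each prescribing an action. The belief and the test outcomes determine which rule is applied.

The policies of Bramblett and Srivastava have every $d_i=1$, and we call them *threshold policies*. An inequality between a parameter and $\Pr_b[\varphi]$, or between a parameter and an observable quantity, is a test or its negation. An equality is two tests. Queries without parameters are not counted. Larger blocks allow weighted queries such as $\theta_1\Pr_b[\varphi_1]+\theta_2\Pr_b[\varphi_2]\ge\theta_3$.

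Let $A\ge2$ and $Z\ge2$ bound the numbers of actions and observations. We fix the *signature*, consisting of $(d_i,q_i)_{i\le p}$, $A$, $Z$ and $\gamma$. All constants and $o(\cdot)$ terms depend only on the signature. In particular, they do not depend on the number of states. Write
$$Q=\sum_iq_i,\qquad w_i=\min\{A,\,q_i+1\},\qquad W=\prod_iw_i^{d_i}.$$

**Definition 3.** For $\varepsilon\in[0,1]$, an *$\varepsilon$-partition* is a partition of $\mathbb R^n$ into convex sets on each of which $E$ varies by at most $\varepsilon$. Let $N(H,\varepsilon)$ be the least size of an $\varepsilon$-partition, maximized over all gPOMDPs and policies with the given signature and horizon.

For finite $H$, the *braid* of $\theta$ is the set of rule–observation sequences of length $H$ that have positive probability under $\theta$. The parameters sharing a braid need not form a convex set, since a conjunction of two tests can fail on an L-shaped region. We therefore bound both $N$ and the number of braids.

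The *effective horizon* $h$ is the largest integer $t\le H$ with $\gamma^t\ge\varepsilon$. We assume that it is finite, so either $H<\infty$, or $\gamma<1$ and $\varepsilon>0$.

## 4 Formal Analysis

We will show that $N(H,\varepsilon)$ is governed by
$$B=\prod_{i=1}^pB_i^{d_i},\qquad B_i=\max_{t\in\{0,\dots,h\}}\ w_i^t\min\{Z^t,\ \gamma^t/\varepsilon\},$$
where $\gamma^t/0=\infty$. This section gives the steps of the argument, and the Appendix contains the full proofs.

### 4.1 Test Trees

Once its randomness is fixed, an execution is a decision tree that examines the parameters.

**Definition 4.** Let $V=V_1\times\dots\times V_p$ be a product of affine spaces of dimensions $d=(d_1,\dots,d_p)$, with zero dimensions allowed. A *test tree* on $V$ is a complete $2^Q$-ary tree. For each $i$, every internal node carries $q_i$ affine functions $f$ on $V_i$. Its children are indexed by the outcomes of the tests $f\ge0$. The *cells* of a family of test trees are the classes of points that follow the same path in every tree.

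Every cell is a product of convex polyhedra, not necessarily closed. Constant tests are allowed, so trees can be padded with extra tests or levels.

**Lemma 1.** *Let $D$ be a nonempty convex subset of an affine space, and let $f_1,\dots,f_q$ be affine functions on that space. Let $r$ be the largest number of them that have independent linear parts and a common zero in $D$. Then the tests $f_e\ge0$ take at most $(q+1)^r$ outcome vectors on $D$.*

Put $K(d)=\prod_i(q_i+1)^{d_i}$. By Lemma 1, one tree of depth $g$ has at most $K(d)^g$ cells. For $M$ trees, the same argument gives the larger rate $\prod_i(Mq_i+1)^{d_i}$. In fact, $M$ does not affect the rate.

**Lemma 2.** *For fixed $M$, any $M$ test trees of depth at most $g$ have at most $K(d)^ge^{o(g)}$ cells.*

Intuitively, one tree can branch quickly inside a cell of the others only if several of its hyperplanes meet in that cell. Their intersection is then a flat of low dimension that meets the cell, which limits the branching of the other trees. The hyperplanes may have different directions at every node.

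Charging cells to vertices extends the bound to any number of trees with unequal depths.

**Lemma 3.** *Any $M\ge1$ test trees of depths $g_1,\dots,g_M\le g$ have at most*
$$e^{o(g)}\prod_i\Big(\sum_j(q_i+1)^{g_j}\Big)^{d_i}$$
*cells, where the $o(g)$ term is independent of $M$.*

### 4.2 Scenarios

**Definition 5.** A *scenario* assigns a possible next observation to every history and action. A *random scenario* draws these independently from their conditional distributions. The *exhaustive family* of depth $t$ has one scenario for each observation word $o_1\cdots o_t$. That scenario returns $o_u$ at step $u$ when possible, and a fixed possible observation otherwise.

Running a policy against a scenario for $g$ steps defines a test tree of depth $g$. Each node corresponds to a history and carries the tests at that history's belief. An outcome vector selects an action, and the scenario supplies the observation. Unrealizable outcome vectors are assigned arbitrary actions.

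**Lemma 4.** *For trees arising from scenarios, Lemma 3 holds with $w_i$ in place of $q_i+1$.*

We next choose the scenarios. If $\gamma=1$ or $\varepsilon=0$, let $\bar h=H$. Otherwise let $\bar h=\min\{H,h+c_1\}$, where $c_1$ is the least positive integer with $\gamma^{c_1-1}\le(1-\gamma)/2$. Let $\bar E$ be the cost summed over $t<\bar h$ only. For $\delta\in(0,1)$, put
$$R=\big(1+Q(AZ)^{\bar h}\big)^n,\qquad M_t=\Big\lceil\frac{2\bar h\gamma^t}{\varepsilon}\ln\frac{2\bar hR^2}{\delta}\Big\rceil .$$

**Definition 6.** For $1\le t\le\bar h$, let $\Sigma_t$ be the exhaustive family of depth $t$ if $Z^t\le M_t$. Otherwise let it consist of $M_t$ independent random scenarios. The family $\Sigma$ contains, for every $t$, the depth-$t$ trees of the scenarios in $\Sigma_t$.

**Lemma 5.** *We have $0\le E-\bar E\le\varepsilon/2$. The family $\Sigma$ has at most $\min\{R,\ Be^{o(h)}\ln^n(2/\delta)\}$ cells. With probability at least $1-\delta/2$, the function $\bar E$ varies by at most $\varepsilon/2$ on every cell. If $\varepsilon=0$, the braid is constant on every cell.*

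### 4.3 The Partition Bound Is Tight

For the converse, we construct a gPOMDP whose first observations select one parameter. The agent then reads the leading digits of that parameter through its own queries. Meanwhile, its observations accumulate into a random offset, against which the remaining digits are compared. Every parameter thus acquires its own set of breakpoints, and their numbers multiply.

**Theorem 1.** *For every signature there is a constant $c>0$ such that, for all $H$ and $\varepsilon\in[0,1]$ with finite effective horizon $h$,*
$$cB\ \le\ N(H,\varepsilon)\ \le\ Be^{o(h)}.$$
*For $\varepsilon=0$, the same bounds hold for the maximum number of braids. The lower bound is attained with $O(h+1)$ states. When every $d_i=1$, it is attained by a policy in the original syntax of Bramblett and Srivastava.*

**Corollary 1.**

*(a) For $\gamma=1$, both $N(H,0)$ and the maximum number of braids are $(WZ^n)^{H+o(H)}$.*

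*(b) For $\gamma=1$, uniformly in $\varepsilon\in(0,1]$, we have $N(H,\varepsilon)=W^{H+o(H)}\min\{Z^H,1/\varepsilon\}^n$.*

*(c) For $\gamma<1$, we have $N(\infty,\varepsilon)=\varepsilon^{-\alpha+o(1)}$ as $\varepsilon\to0$, where*
$$\alpha=\sum_id_i\max\Big\{\frac{\ln w_i}{\ln(1/\gamma)},\ \frac{\ln(w_iZ)}{\ln(Z/\gamma)}\Big\}.$$

For example, suppose that each of $n$ thresholds occurs in one test. The worst case then has $(2Z)^{nH+o(H)}$ braids for every fixed $A\ge2$, whereas cutting at all possible beliefs gives only the bound $O((AZ)^{nH})$. At any fixed positive tolerance, the count falls to $2^{nH+o(H)}$.

## 5 Scenario Partition Search

The upper bound is constructive and gives the following algorithm.

> **Algorithm 1: Scenario Partition Search (SPS)**
>
> Inputs: a gPOMDP, a linear BSQ policy, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.
>
> 1. Form $\Sigma$. Draw each scenario's observations when first needed, and store them.
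> 2. Enumerate the cells of $\Sigma$ by depth-first search, branching on one test at a time and discarding infeasible branches.
> 3. Choose one point in each cell. Estimate its cost $\bar E$ from $\lceil2\bar h^2\varepsilon^{-2}\ln(4R/\delta)\rceil$ fresh rollouts.
> 4. Return the point with the least estimate.

We count arithmetic steps, belief updates, test and rule evaluations, and random draws as operations.

**Theorem 2.** *With probability at least $1-\delta$, SPS returns $\hat\theta$ with $E(\hat\theta)\le\inf_\theta E(\theta)+2\varepsilon$. It uses at most $B\varepsilon^{-2}e^{o(h)}\ln^{n+2}(2/\delta)$ operations. For $\gamma=1$, this is at most $W^{H+o(H)}\big(\varepsilon^{-1}\ln(2/\delta)\big)^{n+2}$.*

**Complexity analysis.** The convergence proof for PRS waits until all braids have been separated. Each PRS iteration adds at most one region, so by Corollary 1 that event can require $\Omega((WZ^n)^H)$ iterations. At fixed accuracy, SPS removes the factor $Z^{nH}$.

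Call an instance with a threshold policy *explicit* if its probabilities are listed as rationals and its query formulas as sets of states. Each operation then takes expected time polynomial in the input size and $h$. The randomized Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi, 2001) implies that for no $\eta>0$ can a bounded-error algorithm decide CNF satisfiability with $v$ variables and $m$ clauses in time $2^{(1-\eta)v}\mathrm{poly}(v,m)$.

**Theorem 3.** *Fix a signature with $\gamma=1$, every $d_i=1$, and $A\ge\prod_i(q_i+1)$. Assume randomized SETH, and let $\eta\in(0,1)$. No algorithm running in time $W^{(1-\eta)H}\mathrm{poly}(\text{input size})$ finds, on every explicit instance and with probability at least $2/3$, parameters whose cost is within $1$ of optimal.*

## 6 Conclusion

We have replaced the finiteness of the BSQ partition by its exact worst-case growth rate, and extended the result to approximate partitions, linear queries and discounted infinite horizons. The same analysis replaces convergence in the limit by a finite-time guarantee.

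**Limitations and future work.** Theorem 1 leaves a factor $e^{o(h)}$, which may be large at practical horizons. Its lower-bound instances depend on $H$ and $\varepsilon$, and individual problems can have far fewer regions. Theorem 3 concerns only the dependence on $H$ for threshold policies with enough actions. We have not determined the best running time in the other cases, and we have not evaluated SPS experimentally.

## A Appendix Organization

Appendix B proves Lemmas 1–5, Theorem 1 and Corollary 1. Appendix C proves Theorems 2 and 3.

## B Lemmas and Proofs From Formal Analysis [Section 4]

### B.1 Test Trees

**Proof of Lemma 1.** Suppose that the tests indexed by a set $I$ take all $2^{|I|}$ outcome vectors on $D$. Choose one point of $D$ for each vector, and let $Y\subset\mathbb R^I$ be the set of their images under $(f_e)_{e\in I}$.

If $0\notin\operatorname{conv}Y$, then some $\lambda$ satisfies $\lambda\cdot y>0$ for all $y\in Y$. But $Y$ contains a point with $y_e<0$ exactly when $\lambda_e>0$, and this point has $\lambda\cdot y\le0$. Hence $0\in\operatorname{conv}Y$. By convexity, the functions indexed by $I$ have a common zero in $D$.

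If their linear parts were dependent, then $\sum_e\lambda_ef_e$ would be constant for some $\lambda\neq0$, and the common zero would force that constant to be $0$. We may assume that some $\lambda_e$ is positive. The point with $y_e<0$ exactly when $\lambda_e>0$ then has $\lambda\cdot y<0$, a contradiction. Thus $|I|\le r$.

The Sauer–Shelah lemma states that a set of binary vectors of length $q$ that takes all patterns on no $r+1$ coordinates has at most $\sum_{k\le r}\binom qk$ elements. This sum is at most $(q+1)^r$. ∎

**Proof of Lemma 2.** Let $F_M(d,t)\le2^{MQt}$ be the maximum number of cells of $M$ trees of depth $t$. We use induction on $M$, for all dimension vectors $d$. The base case is $F_0=1$.

Let $M\ge1$ and $n=\sum_id_i$. Take $g$ large enough that $L=\lfloor g^{1/(n+2)}\rfloor\ge2$. Fix $M$ trees of depth $t$, where $L^{n+1}\le t\le g$.

*Choosing a window.* Let $C$ be a cell, and let $D=D_1\times\dots\times D_p$ be the cell of the first $M-1$ trees that contains it. Step $u$ of the path of $C$ in tree $M$ uses $q_i$ functions on $V_i$. Let $r_i(u)$ be the largest number of these that have independent linear parts and a common zero in $D_i$. Put
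$$\rho_i(u)=\max_{1\le u'\le u}r_i(u'),\qquad\rho_i(0)=0.$$
Each $\rho_i$ is nondecreasing, and $0\le\sum_i\rho_i\le n$. Among the $n+2$ times $t-L^k$, $0\le k\le n+1$, two consecutive ones therefore have the same vector $\rho$. Call them $s=t-L^{k+1}$ and $s'=t-L^k$, where $0\le k\le n$, and put $\ell=L^{k+1}$.

*Describing the cell.* Given $k$, we specify $C$ in five stages.

1. Specify all $M$ paths to depth $s$. There are at most $F_M(d,s)$ choices.

2. For each $i$, specify a flat $U_i\subseteq V_i$ of codimension $\rho_i$ that meets $D_i$. By the definition of $\rho_i(s)$, we can take either $V_i$ itself or the common zero set of some functions used by tree $M$ at one step $u\le s$. There are at most $(g+1)^p2^Q$ choices in total, and they determine $\rho$.

3. Specify the last $\ell$ steps in the first $M-1$ trees. Since $D$ is a product, it meets $U=\prod_iU_i$. These steps are therefore followed by a point of $U$ in the $M-1$ known subtrees. Restricting those subtrees to $U$ shows that there are at most $F_{M-1}(d-\rho,\ell)$ choices. The set $D$ is now determined.

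4. Specify steps $s+1,\dots,s'$ in tree $M$, in order. At each step $u$ the node is known, and $r_i(u)\le\rho_i(s')=\rho_i$. The outcome vector on block $i$ is attained on the known set $D_i$. Lemma 1 leaves at most $K(\rho)$ choices per step.

5. Specify the last $L^k=\ell/L$ steps in tree $M$. There are at most $2^{Q\ell/L}$ choices.

It follows that
$$F_M(d,t)\le\sum_{\ell\in\{L,L^2,\dots,L^{n+1}\}}F_M(d,t-\ell)\,X_\ell,$$
where
$$X_\ell=(g+1)^p\,2^{Q+Q\ell/L}\max_{0\le\rho\le d}K(\rho)^\ell F_{M-1}(d-\rho,\ell).$$

*Solving the recurrence.* We have $K(\rho)K(d-\rho)=K(d)$. As $g\to\infty$, we also have $\ell\ge L\to\infty$ and $\ln g=o(L)$. The induction hypothesis thus gives a nonnegative $\eta=\eta(g)\to0$ such that $(n+1)X_\ell\le(K(d)e^\eta)^\ell$ for all $n+1$ values of $\ell$. Induction on $t$, using the trivial bound for $t<L^{n+1}$, yields
$$F_M(d,t)\le2^{MQL^{n+1}}\big(K(d)e^\eta\big)^t\qquad(t\le g).$$
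Since $L^{n+1}=o(g)$, taking $t=g$ proves the lemma. ∎

**Proof of Lemma 3.** Identify $V$ with $\mathbb R^n$. The case $n=0$ is trivial. Choose a point in each cell and a closed cube containing all chosen points. Choose $\zeta>0$ so that every tree function that is negative at a chosen point is at most $-\zeta$ there.

For a cell $C$, replace each inequality $f<0$ on its paths by $f\le-\zeta$, and intersect with the cube. This gives a nonempty product of compact polytopes contained in $C$. Let $v_C$ be one of its vertices. Distinct cells receive distinct vertices.

The point $v_C$ is determined by $n$ independent equations, of which $d_i$ concern block $i$. Call these its *walls*. Each wall is either a facet equation of the cube, or has the form $f=0$ or $f=-\zeta$ for a function on the path of $v_C$ in some tree. Number the walls block by block, so that wall $k$ concerns a fixed block $i(k)$. Let $j(k)$ be a tree supplying it, with $j(k)=1$ for a facet of the cube.

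It suffices to show that each map $j(\cdot)$ accounts for at most
$$e^{o(g)}\prod_{k=1}^n(q_{i(k)}+1)^{g_{j(k)}}\tag{1}$$
vertices, because summing (1) over all maps gives the lemma.

Fix the map, and reorder the walls so that $\tau_k=g_{j(k)}$ is nondecreasing. Put $\tau_0=0$. We describe the vertex in $n$ stages. Before stage $k$, we know walls $1,\dots,k-1$ and the paths of the vertex to depth $\tau_{k-1}$ in trees $j(k),\dots,j(n)$.

The known walls confine the vertex to a product of flats whose $i$th factor has dimension $|\{l\ge k:i(l)=i\}|$. Apply Lemma 2 to the at most $n$ current subtrees, restricted to this product. The paths can be continued to depth $\tau_k$ in at most
$$e^{o(g)}\prod_{l\ge k}(q_{i(l)}+1)^{\tau_k-\tau_{k-1}}$$
ways. The path in tree $j(k)$ is now complete, so wall $k$ has at most $2Qg+2n$ choices. Multiplying over the $n$ stages gives (1). ∎

### B.2 Scenarios

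**Proof of Lemma 4.** Consider a block with $w_i=A<q_i+1$. In a fixed scenario, the actions determine the history. The internal nodes of tree $j$ thus represent at most $\sum_{t<g_j}A^t\le A^{g_j}$ histories. Altogether, the trees contain at most $q_i\sum_jA^{g_j}$ distinct functions on block $i$. By Lemma 1, these take at most $\big((q_i+1)\sum_jA^{g_j}\big)^{d_i}$ outcome vectors.

Choose one representative in $\mathbb R^{d_i}$ for each vector. Replacing $\theta^{(i)}$ by its representative changes no path. Every cell therefore meets a slice obtained by fixing all such blocks at representatives. Apply Lemma 3 to each slice, with dimension zero in the fixed blocks, and multiply by the number of slices. ∎

**Proof of Lemma 5.** *Truncation.* If $\bar h=H$, then $\bar E=E$. Otherwise $\gamma^{h+1}<\varepsilon$, and the omitted cost is at most $\gamma^{h+c_1}/(1-\gamma)\le\varepsilon/2$. In all cases $\bar h\le h+O(1)$.

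*Number of cells.* Say that two parameter vectors have the same *type* if they agree on every test at every history of length less than $\bar h$. There are at most $(AZ)^{\bar h}$ such histories, so Lemma 1 gives at most $R$ types. Each cell is a union of types, which proves the bound $R$.

Let $\Lambda=1+2\bar h\ln(2\bar hR^2/\delta)=O((h+1)^2)\ln(2/\delta)$. We have $|\Sigma_t|\le\min\{Z^t,M_t\}$.

- For $t\le h$, we have $\gamma^t/\varepsilon\ge1$. Hence $M_t\le\Lambda\gamma^t/\varepsilon$ and $|\Sigma_t|w_i^t\le\Lambda B_i$.
- For $h<t\le\bar h$, we have $M_t\le\Lambda$ and $w_i^t\le w_i^{c_1}w_i^h\le w_i^{c_1}B_i$.

Thus $\sum_t|\Sigma_t|w_i^t=O(\bar h\Lambda)B_i$, and Lemma 4 gives the second bound.

*Variation on a cell.* Let $\Delta_t(\theta,\theta')$ be the probability that a random scenario produces different length-$t$ histories under $\theta$ and $\theta'$. It depends only on the two types. A run against a random scenario has the correct distribution of histories, so $\Pr_\theta(s_t\notin\mathcal G)$ is the expectation of $1-b_t(\mathcal G)$ along that run. Therefore
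$$|\bar E(\theta)-\bar E(\theta')|\le\sum_{t=1}^{\bar h}\gamma^t\Delta_t(\theta,\theta').\tag{2}$$

Suppose that $\Sigma_t$ is exhaustive and that $\theta,\theta'$ share a cell. Any length-$t$ history possible under one of them is its run against the scenario for that history's observation word. The other vector then applies the same rules along this history. Hence $\Delta_t=0$. When $\varepsilon=0$, every $\Sigma_t$ is exhaustive, and the case $t=H$ shows that the braids agree.

Suppose instead that $\Sigma_t$ is random. A pair of types with $\Delta_t>\varepsilon/(2\bar h\gamma^t)$ has the same histories on all of $\Sigma_t$ with probability at most $e^{-M_t\Delta_t}\le\delta/(2\bar hR^2)$. Take a union bound over $t$ and over pairs of types. With probability at least $1-\delta/2$, every term of (2) is at most $\varepsilon/(2\bar h)$ whenever $\theta,\theta'$ share a cell. ∎

### B.3 The Partition Bound

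**Proof of Theorem 1.** For the upper bounds, apply Lemma 5 with $\delta=1/2$. For some choice of $\Sigma$, the function $E$ varies by at most $\varepsilon/2+\varepsilon/2$ on each cell, and the cells are convex. When $\varepsilon=0$, each cell has a single braid.

We now prove the lower bounds.

*Choice of lengths.* Put $J=2Z^{n+1}$ and $c_0=n+J+2$. For a parameter $k$ in block $i$, write $w=w_i$, let $t_k$ attain the maximum defining $B_i$, and let $\mu_k=\min\{Z^{t_k},\gamma^{t_k}/\varepsilon\}\ge1$. Call $k$ *active* if $t_k>c_0$. In that case put
$$T_k=t_k-c_0,\qquad L_k=\min\{T_k,\ 1+\lfloor\log_Z\mu_k\rfloor\}\ge1,\qquad m_k=w^{T_k}Z^{L_k}.$$
For inactive $k$, put $m_k=1$. In both cases $m_k\ge(wZ)^{-c_0}B_i$. Hence $\prod_km_k\ge cB$ for a constant $c>0$.

*The gPOMDP.* The state contains a clock. Each transition draws a fresh uniform symbol $o\in\{0,\dots,Z-1\}$, which is stored in the new state and observed. The first $n$ symbols select a *mode* $k\in\{1,\dots,n\}$ through a fixed surjection. The agent therefore knows the mode, and mode $k$ has probability $\pi_k\ge Z^{-n}$. An inactive mode leads directly to the goal.

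An active mode has three hidden variables: a status $y\in\{\mathrm{low},\mathrm{open},\mathrm{high}\}$, a digit $x\in\{0,\dots,w-1\}$ and a bit $\beta$. Initially $y=\mathrm{open}$, $x$ is uniform and $\beta=0$. There follow $T_k$ search steps. In each, action $a_e$ has the following effects, in order.

1. If $y=\mathrm{open}$, it becomes low when $x<e$, stays open when $x=e$, and becomes high when $x>e$.
2. In the first $L_k$ search steps, $\beta$ is updated using the new symbol $o$. It is kept with probability $1/Z$, set to $1$ with probability $o/Z$, and set to $0$ otherwise.
3. The digit $x$ is redrawn uniformly. In the last search step it is instead set to $0$ if $\beta=1$, and to $w-1$ if $\beta=0$.

In one final step, action $a_0$ leads directly to the goal, while any other action leads there after $J$ extra steps. An active mode reaches the goal by time $n+T_k+J+1=t_k-1\le H-1$. Only the clock has a nonconstant range, so there are $O(h+1)$ states.

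*The policy.* For $e=1,\dots,w_i-1$, block $i$ has the test
$$\sum_{k\in\text{block }i}\theta_k\Pr\nolimits_b[\mathrm{mode}=k]\ \ge\ \Pr\nolimits_b\big[y=\mathrm{low}\ \vee\ (y=\mathrm{open}\wedge x<e)\big].$$
When the mode is known to belong to block $i$, the policy plays $a_e$, where $e$ is the number of these tests that hold. Otherwise it plays $a_0$. This respects the signature. The tests are nested, so the condition for each action is a conjunction of queries. If $d_i=1$, the left side can be replaced by $\theta_k$, which gives the original syntax.

*The cost.* Let $\theta\in[0,1)^n$ and consider an active mode $k$. The observations are independent of the uniform digit draws and of the coins used to update $\beta$. Given the history, those draws and coins therefore keep their independent prior distributions.

We claim that after $u$ search steps,
$$\Pr\nolimits_b[y=\mathrm{low}]=\ell_u:=w^{-u}\lfloor w^u\theta_k\rfloor,\qquad\Pr\nolimits_b[y=\mathrm{open}]=w^{-u}.$$
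This holds for $u=0$. If it holds for some $u<T_k$, then test $e$ reads $\theta_k\ge\ell_u+ew^{-u-1}$. The policy therefore plays the next base-$w$ digit of $\theta_k$, and the update of $y$ gives the claim for $u+1$.

Each update of $\beta$ replaces $\xi=\Pr_b[\beta=1]$ by $(\xi+o)/Z$. After $L_k$ updates, $Z^{L_k}\xi$ is uniform on $\{0,\dots,Z^{L_k}-1\}$. In the final step, every test reads $\theta_k\ge\ell_{T_k}+w^{-T_k}\xi$. The delay therefore occurs with probability $(\kappa_k+1)Z^{-L_k}$, where
$$\kappa_k=\lfloor m_k\theta_k\rfloor\bmod Z^{L_k}.$$
Its cost is $\Gamma_k=\sum_{u=1}^J\gamma^{n+T_k+u}\ge J\gamma^{t_k}$. Consequently,
$$E(\theta)=\text{constant}+\sum_{k\text{ active}}\pi_k\Gamma_k(\kappa_k+1)Z^{-L_k}.$$

*Counting regions.* Divide coordinate $k$ of the unit cube into $m_k$ equal half-open intervals. The cost is constant on each resulting box. Crossing a facet in direction $k$ changes only $\kappa_k$, and changes it by a nonzero integer because $Z^{L_k}\ge2$. Since $Z^{L_k}\le Z\mu_k$, the cost changes by at least
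$$\frac{Z^{-n}J\gamma^{t_k}}{Z\mu_k}=\frac{2\gamma^{t_k}}{\mu_k}>\varepsilon.$$

Suppose that a convex set meets the cube in a volume larger than that of one box. Its interior then meets the interiors of two boxes. A generic segment between these two open intersections stays in the set and crosses the grid hyperplanes one at a time. The set thus meets two boxes that share a facet, so $E$ varies on it by more than $\varepsilon$. Every $\varepsilon$-partition therefore has at least $\prod_km_k\ge cB$ members.

*Counting braids.* Take two boxes that differ in coordinate $k$. If their first $T_k$ base-$w$ digits in that coordinate differ, their search actions in mode $k$ differ. Otherwise they have $\kappa_k<\kappa_k'$, say, and their final actions differ on a history with $Z^{L_k}\xi=\kappa_k'$. Distinct boxes thus have distinct braids. ∎

**Proof of Corollary 1.** For $\gamma=1$, we have $h=H$, and each $B_i$ is attained at $t=H$. This gives (a) and (b).

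For (c), put $\tau=\ln(1/\varepsilon)/\ln(1/\gamma)$, so that $h=\lfloor\tau\rfloor$. As a function of real $t$, the logarithm of $w_i^t\min\{Z^t,\gamma^t/\varepsilon\}$ increases up to $t^*=\ln(1/\varepsilon)/\ln(Z/\gamma)$ and is affine on $[t^*,\tau]$. The maximum on $[0,\tau]$ is therefore $\max\{(w_iZ)^{t^*},w_i^\tau\}$. Restricting to integers changes this by a constant factor, and $e^{o(h)}=\varepsilon^{-o(1)}$. ∎

## C Proofs For Scenario Partition Search [Section 5]

**Proof of Theorem 2.** Rollout costs lie in $[0,\bar h]$, and there are at most $R$ cells. By Hoeffding's inequality and a union bound, all estimates are within $\varepsilon/2$ of their means with probability at least $1-\delta/2$. Assume this event and the event of Lemma 5. For any $\theta$, let $\theta_C$ be the chosen point of its cell. Then
$$E(\hat\theta)\le\bar E(\hat\theta)+\tfrac\varepsilon2\le\bar E(\theta_C)+\tfrac{3\varepsilon}2\le\bar E(\theta)+2\varepsilon\le E(\theta)+2\varepsilon.$$

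The search has depth $m=Q\sum_tt|\Sigma_t|\le\mathrm{poly}(h)\,\varepsilon^{-1}\ln(2/\delta)$. Every feasible search node has a cell below it, so there are at most $m+1$ feasible nodes per cell.

Feasibility is decided by a linear program in $n+1$ variables. Replace each $f<0$ by $f\le-\zeta$, maximize $\zeta$ subject to $\zeta\le1$, and check whether the optimum is positive. In fixed dimension this takes $O(m)$ arithmetic operations (Megiddo, 1984), and it also supplies a feasible point. Enumeration and rollouts together thus take $\mathrm{poly}(h)\,\varepsilon^{-2}\ln^2(2/\delta)$ operations per cell. Multiplying by the bound of Lemma 5 proves the claim. For $\gamma=1$, use $B\le W^H\varepsilon^{-n}$. ∎

**Proof of Theorem 3.** Here $w_i=q_i+1$ and $W=\prod_iw_i\le A$. Take a CNF formula with $v$ variables and $m$ clauses. For a large constant integer $a$, put
$$r=\lfloor a\log_2W\rfloor,\qquad T=a\lceil v/r\rceil,\qquad H=T+4.$$

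We build a gPOMDP with one observation. It has $n$ independent copies of the status and digit from Appendix B.3, where copy $i$ uses base $w_i$ and its digit is always redrawn uniformly. The $W$ actions are tuples of digits, and component $i$ updates copy $i$. During the first $T$ steps, the policy uses its $q_i$ tests on $\theta_i$ to play the next digit of every parameter at once. As $\theta$ ranges over $[0,1)^n$, every action sequence of length $T$ occurs.

Divide the steps into groups of $a$. A fixed surjection maps each group's $W^a$ action sequences onto the assignments to $r$ variables. Thus every $\theta\in\mathbb R^n$ encodes an assignment through its action sequence, and every assignment is encoded.

The state also holds a clock, the actions of the current group, a hidden uniformly random clause, and a flag. The flag is set when a completed group satisfies that clause. The instance has size polynomial in $v$ and $m$.

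At time $T$, the policy uses the parameter-free query $\Pr_b[\mathrm{flag}]=1$ to choose between two actions. If the query holds, it plays one that leads directly to the goal. Otherwise it plays one that takes two extra steps. The cost is $T+1$ if the encoded assignment satisfies the formula, and $T+3$ otherwise.

If the formula is satisfiable, any parameters with cost within $1$ of optimal encode a satisfying assignment, which we recover by simulating the policy. Finally,
$$H\log_2W\le\frac{a\log_2W}{r}\,v+O(1).$$
For sufficiently large $a$, the assumed algorithm would decide satisfiability with bounded error in time $2^{(1-\eta/2)v}\mathrm{poly}(v,m)$. This contradicts randomized SETH. ∎
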